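# Rescaled Re-solving: Exponentially Convergent Search in Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

**Sound search in imperfect information games rests on a theorem of Moravčík et al. With a value function of error $\epsilon$ and $T$ iterations per re-solve, continual re-solving has exploitability $k_1\epsilon+k_2/\sqrt T$, for game-specific constants $k_1,k_2$. We introduce rescaled re-solving, which uses the same value function and has exploitability at most $d\,(34\epsilon+8\cdot2^{-T/k})$ over $d$ solves. For lookahead trees with $L$ public states, depth $h$ and $n$ hands per player, $k=(n\log L)^{O(h)}$. Convergence is thus exponential, with no condition number, and the breadth of the lookahead enters only through its logarithm. We also prove that any such guarantee requires $k\ge n^{\Omega(h)}$, so the dependence on depth is optimal up to the constant in the exponent.**

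DeepStack showed that heuristic search can be made sound when players hold private information [1]. Building on the decomposition method of Burch et al. [2], it remembers only its own range and a vector of opponent counterfactual values. From these it repeatedly solves a depth-limited lookahead tree, calling a learned value function at the leaves.

In a perfect information game, one evaluation of each leaf is enough. With hidden information, a leaf's values depend on the ranges that reach it, so the leaves are evaluated many times. DeepStack does this in batches, one per iteration of counterfactual regret minimization (CFR). Its guarantee needs on the order of $1/\epsilon^2$ iterations before the search error falls to the level of the value function's error. Later soundness theorems have the same rate, with constants that grow with the tree [3, 4, 5].

We show that on the order of $\log(1/\epsilon)$ iterations suffice. For a fixed depth, the constant is polynomial in the number of hands and polylogarithmic in the numbers of actions and chance outcomes. We then show that no algorithm can avoid an exponential dependence on depth.

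## Rescaled Re-solving

We consider two-player zero-sum games with payoffs in $[-1,1]$ in which each player has at most $n$ hands, or information sets, in any public state. Formal definitions and all proofs are in the Supplementary Materials.

**Solves and iterations.** A *solve* works on a lookahead tree with at most $L$ public states and depth at most $h$, where $L\ge2$. The agent knows this tree, and learns about the rest of the game only by calling the value function at its leaves. An *iteration* is one batch of calls, at most one per leaf.

A new solve may start at any later state of the current tree, for example at each of the agent's decisions. One must start when play reaches the depth limit. We write $d$ for the largest number of solves in one game, including the first.

**The value function.** The value function maps a public state and two ranges to counterfactual values for both players. It has *error* $\epsilon$ if each hand's value is within $\epsilon$ units of payoff of that hand's best-response value in some equilibrium of the subgame. The errors may be adversarial. We assume no continuity and no consistency between calls.

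**Rescaling.** A solve runs in phases, each of which halves a bound on the duality gap. Along with its current solution, the agent stores at every leaf a small neighborhood of range–value pairs that it has verified to be achievable, one for each player.

The product of the two volumes is kept large relative to the gap. Each player's neighborhood then defines a norm for the other, and in these norms every phase is as well conditioned as the first. The cost of a phase therefore does not grow as the gap shrinks.

**Soundness.** Our main result is the following.

**Theorem 1.** *Let $k=(Cn^3\log(nL))^{3h+2}$, where $C$ is a sufficiently large absolute constant. If the value function has error $\epsilon$ and each solve uses $T$ iterations, then rescaled re-solving has exploitability at most*
$$d\,\bigl(34\,\epsilon+8\cdot2^{-T/k}\bigr).$$
*The solves are deterministic and do not require knowledge of $\epsilon$.*

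Moravčík et al. measure absolute error in counterfactual values. Theorem 1 covers that convention too, with a game-specific coefficient of $\epsilon$ as in their bound.

**The cost of depth.** The exponential dependence on $h$ cannot be removed.

**Theorem 2.** *For all integers $b\ge2$ and $g\ge1$ there is a family of games with public actions, $n=O((bg)^5)$ hands, and exact value functions. The games share a lookahead tree with $h=4g+1$ and $\log L=O(n\log n)$. Any agent, even a randomized one, that performs fewer than $b^g$ iterations before its first action has exploitability at least $n^{-2}$ in some game of the family.*

For $b\ge g$ we have $b^g=n^{\Omega(h)}$, while Theorem 1 gives $k=n^{O(h)}$. So for large $h$, the best constant in a bound of the form of Theorem 1 is $k=n^{\Theta(h)}$ on these games. They also force $k_2\ge n^{\Omega(h)}$ in any bound $k_1\epsilon+k_2/\sqrt T$.

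**Relationship to earlier soundness theorems.** Šustr et al. extended continual re-solving to general games and to sampling [3]. ReBeL interprets counterfactual values as supergradients and replaces the re-solving gadget by a randomly chosen iteration [4]. Student of Games allows the tree to grow during search [5]. All three have search error of order $1/\sqrt T$.

Our objective at the root is a weighted form of max-margin re-solving [6]. Kovařík et al. explain why a value function should return best-response values even for hands of probability zero [7]. Exponential convergence is known for explicitly given games, at a rate governed by a condition number of the full payoff matrix [8].

**Relationship to cutting-plane methods.** One could run a cutting-plane method with accuracy certificates [9] on all variables of the lookahead tree at once. This gives exponential convergence with a constant of order $nL$, and we regard it as the baseline. At fixed depth, Theorem 1 reduces the dependence on $L$ from linear to polylogarithmic.

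Decomposition in the style of Benders [10] and Dantzig and Wolfe [11] keeps each subproblem low-dimensional, and we use it within a phase. Used alone, however, it pays a factor $\log(1/\epsilon)$ at every level of nesting. Fomin and Gasnikov remove the extra logarithm for two levels when the inner problem is smooth and strongly convex [12]. Rescaling removes it at every level without those assumptions.

Combining verified inner approximations with a central path is an idea of Dong et al. [13], who bound the total number of sequential calls to exact oracles. Our lower bound combines a hidden chain, as in parallel convex optimization [14], with the bisection argument of refereed computation [15].

## Discussion

The rate $1/\sqrt T$ is not a limit on what can be extracted from a counterfactual value function. The number of iterations needed is governed mainly by the number of hands and the depth of the lookahead.

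Our results count iterations. Between iterations the agent performs exact convex computations on the known tree. These are much heavier than a CFR update, and we prove no bound on running time. The constant $k$ is also far too large to suggest a speedup in poker, and for deep, narrow trees the baseline constant $nL$ is smaller. As in [1], the guarantee assumes that the lookahead contains every legal action. The exact constant in the exponent of $k$ remains open.

# Supplementary Materials

## Games, Ranges and Values

The game is finite and has perfect recall. Player 1 is the agent. Each nonterminal public state belongs to player 1, player 2 or chance, and each player has one hand at the start of the game.

A hand at a child $c$ of a public state $t$ has one predecessor at $t$. Every hand at a nonterminal state has at least one successor. When a player moves, the successors of that player's hand correspond to its legal actions, which need not be public. Each hand of the other player then has one successor in each child.

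Let $P_t(I,J)$ be the total chance probability of the histories in $t$ where the players hold $I$ and $J$. We discard impossible hands, so $P_t$ has no zero row or column.

Consider a family of vectors, one per public state, indexed by one player's hands. It *sums* at $t$ if each entry at $t$ is the sum of the entries of its successors. It *copies* at $t$ if each successor has the same entry as its predecessor.

- A *range family* sums where its owner moves and copies elsewhere.
- A *value family* copies where its owner moves and sums elsewhere.

For a range family $x$ and a value family $v$ of the same player,
$$\langle x_t,v_t\rangle=\sum_c\langle x_c,v_c\rangle .\tag{1}$$
If $x$ and $y$ are range families of players 1 and 2, then $(P_t^\top x_t)_t$ and $(P_ty_t)_t$ are value families of players 2 and 1. When $x$ and $y$ are the reach probabilities of strategies, $x_t^\top P_ty_t$ is the probability of reaching $t$.

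For an unnormalized range $x\ge0$ and a strategy $\sigma$ of player 1 below $t$, let $\mathrm{BV}_t(x,\sigma)$ be the vector of player 2's counterfactual best-response values, weighted by $x$ and by chance. Define $\mathrm{BV}_t(y,\tau)$ symmetrically, and put
$$K_t=\{(x,w):x\ge0,\ w\ge \mathrm{BV}_t(x,\sigma)\text{ for some }\sigma\}.$$
We use three standard facts.

First, the sequence form [16] shows that $K_t$ is a polyhedral cone. Since payoffs lie in $[-1,1]$,
$$\{x\ge0,\ w\ge P_t^\top x\}\subseteq K_t\subseteq\{x\ge0,\ w\ge-P_t^\top x\}.\tag{2}$$

Second, the minimax theorem identifies its dual cone with the corresponding cone of player 2:
$$K_t^*=\{(v,y):y\ge0,\ v\ge\mathrm{BV}_t(y,\tau)\text{ for some }\tau\}.$$

Third, these cones *compose*. Suppose $x$ is a range family of player 1, $w$ is a value family of player 2, and $(x_c,w_c)\in K_c$ at every child of $t$. Then $(x_t,w_t)\in K_t$. Indeed, player 1 can choose the successor $I'$ of $I$ with probability $x_c(I')/x_t(I)$, and best-response values are maxima over successors at player 2's moves and sums elsewhere. The same holds for $K_t^*$.

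For $e\in\mathbb R$, define at each state the *shear*
$$S_e(x,w)=(x,\ w+eP_t^\top x),\qquad S_e^\top(v,y)=(v+eP_ty,\ y).$$
Shears have determinant 1 and preserve the rules for families. They satisfy
$$\langle S_e(x,w),(v,y)\rangle=\langle x,v\rangle+\langle w,y\rangle+e\,x^\top P_ty.$$
For $e\ge0$ we have $S_eK_t\subseteq K_t$ and $S_e^\top K_t^*\subseteq K_t^*$.

The value function has *error* $\epsilon$ if its answer $(v,w)$ to each query $(x,y)$ at $t$ satisfies, entrywise,
$$|w-\mathrm{BV}_t(x,\sigma)|\le\epsilon P_t^\top x,\qquad |v-\mathrm{BV}_t(y,\tau)|\le\epsilon P_ty$$
for some equilibrium $(\sigma,\tau)$ of the subgame with those ranges. Unnormalized queries are answered by scaling, treating a zero range as zero times an arbitrary range. Terminal states are evaluated exactly.

## Proof of Theorem 1

The proof has three parts. We first solve convex feasibility problems on a tree in few parallel rounds (Lemmas 1 and 2). We then show that halving the gap is such a problem, with a precision that does not depend on the gap (Lemmas 3 through 6). Finally, we add up the errors of successive solves (Lemma 7).

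Fix a solve rooted at $s$, with stored range and opponent values $p^0=(x^0,w^0)$, where $x^0>0$. The first solve uses $p^0=(1,0)$. Put $\rho=P_s^\top x^0>0$. At a leaf $\ell$, let $m_\ell\le2n$ be the total number of hands.

A *plan* $p=(x,w)$ consists of a range family of player 1 and a value family of player 2 on the lookahead tree, with $x_s=x^0$ and $w_s=w^0+\theta\rho$ for some $\theta\in\mathbb R$. A *counterplan* $q=(v,y)$ consists of a value family of player 1 and a range family of player 2, with $\langle\rho,y_s\rangle=1$. By (1),
$$\operatorname{gap}(p,q):=\theta+\langle p^0,q_s\rangle=\sum_\ell\langle p_\ell,q_\ell\rangle.\tag{3}$$

The phases have parameters $\Delta=2,1,\frac12,\dots$. In phase $\Delta$, a query $(x,y)$ with answer $(v,w)$ is recorded as
$$\hat p=S_{\Delta/16}(x,w),\qquad \hat q=S_{\Delta/16}^\top(v,y).$$
Let $A_\ell$ be the convex cone generated by $S_1\mathbb R_+^{m_\ell}$ and all $\hat p$ recorded at $\ell$ so far. Let $A'_\ell$ be generated by $S_1^\top\mathbb R_+^{m_\ell}$ and all recorded $\hat q$. The definition of error gives, at all times,
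$$S_\epsilon A_\ell\subseteq K_\ell,\qquad S_\epsilon^\top A'_\ell\subseteq K_\ell^*.\tag{4}$$
The two players' equilibrium payoffs sum to zero, so $\langle\hat p,\hat q\rangle\le(2\epsilon+\Delta/8)\,x^\top P_\ell y$. Hence in a phase with $\Delta\ge16\epsilon$,
$$A_\ell\subseteq K_\ell,\qquad A'_\ell\subseteq K_\ell^*,\qquad\langle\hat p,\hat q\rangle\le\tfrac\Delta4\,x^\top P_\ell y.\tag{5}$$

A *$\Delta$-candidate* consists of a plan and a counterplan with gap at most $\Delta$, together with symmetric positive definite matrices $M_\ell,M'_\ell$ at each leaf such that
$$\det M_\ell\,\det M'_\ell\ge\Bigl(\frac{\Delta}{16nL}\Bigr)^{m_\ell}.\tag{6}$$
Its *primal probes* are the points $p_\ell\pm M_\ell e_i$, and its *dual probes* are the points $q_\ell\pm M'_\ell e_i$. It is a *$\Delta$-certificate* if all primal probes lie in $A_\ell$ and all dual probes lie in $A'_\ell$. The agent can check this without knowing $\epsilon$.

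The first lemma is the classical center-of-gravity argument.

**Lemma 1.** *Let $X$ be a compact convex set of dimension at most $D$, where $D\ge1$, and let $a\in[0,1]$ and $\alpha\in(0,1]$. We hold a convex function $\phi\le1$ on $X$, possibly $-\infty$ at first. Whenever we name a point $z\in X$, it is replaced by a convex function, pointwise no smaller and still at most 1, with $\phi(z)\ge a$. Then $O(D\log(2/\alpha))$ points suffice to ensure $\phi\ge a-\alpha$ on $X$.*

**Proof.** While $\{\phi<a\}$ has positive volume in the affine hull of $X$, name its centroid. The next such set is a convex subset that misses the centroid. By Grünbaum's inequality [17], its volume is at most $1-1/e$ times as large.

If $\phi(z)<a-\alpha$ for some $z$, then $\{\phi<a\}$ contains $(1-\frac\alpha2)z+\frac\alpha2X$. This set has volume at least $(\alpha/2)^D\operatorname{vol}X$, which bounds the number of steps. ∎

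**Lemma 2.** *Consider a tree of depth at most $h$ with at most $L$ nodes, each carrying a vector $z_t$ of dimension at most $D$. Call $z$ feasible if it meets the following known constraints.*

- *Each leaf vector lies in a compact convex set $Z_\ell$, and the root vector lies in a closed convex set.*
- *At each internal node, linear equations determine $z_t$ from its children. Each equation involves only $z_t$ and one child, apart from at most $D$ equations $\sum_cB_cz_c=Bz_t$.*

*Let $z^\star$ be an unknown feasible point and let $\eta\in(0,1]$. Suppose each leaf has a tester which, given $z_\ell\in Z_\ell$, either accepts it or returns an affine function $f$ with*
$$f\le1\text{ on }Z_\ell,\qquad f(z_\ell)\ge\eta,\qquad f(z^\star_\ell)\le0.$$
*Then we can find a feasible $z$ in which every $z_\ell$ is a convex combination of accepted points. This takes $(O(D\lambda))^{3h+1}$ rounds, each using every tester at most once, where $\lambda=\log(2DL/\eta)$.*

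**Proof.** Let $\Pi_t$ be the compact convex set of vectors $z_t$ that extend to a solution of the constraints in the subtree of $t$. Call $z_t$ *good* if we know such an extension whose leaf vectors are convex combinations of accepted points. Convex combinations of good vectors are good.

Let $\phi_\ell$ be the maximum of 0 and the functions returned so far at $\ell$. For $z_t\in\Pi_t$, let $\phi_t(z_t)$ be the minimum over extensions of $\max_\ell\phi_\ell(z_\ell)$. Each $\phi_t$ is known, convex, takes values in $[0,1]$, and only increases over time. It always vanishes at $z^\star_t$.

Put $\alpha=\eta/(2h+2)$. By induction on the height $j$ of $t$, we construct two procedures.

- Test$(t,z_t)$ shows that $z_t$ is good, or fails with $\phi_t(z_t)\ge\eta-2j\alpha$.
- Search$(t,X)$, for compact convex $X\subseteq\Pi_t$, finds a good point of $X$, or fails with $\phi_t\ge\eta-(2j+1)\alpha$ on $X$.

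At a leaf, Test is the tester. At any node, Lemma 1 implements Search with $O(D\lambda)$ calls to Test. It remains to implement Test at an internal node. Write $a=\eta-(2j-1)\alpha$ for the level guaranteed when a child's Search fails.

*Setup.* Let $\mathcal X$ be the set of tuples $(z_c)\in\prod_c\Pi_c$ that satisfy the equations at $t$ for the given $z_t$. Let $X_c$ be its projection to child $c$. A tuple $z\in\prod_cX_c$ lies in $\mathcal X$ exactly when its residual $R(z)=\sum_cB_cz_c-Bz_t$ is zero.

Run Search$(c,X_c)$ at all children in parallel. If one fails, then $\phi_t(z_t)\ge a$ and Test fails. Otherwise let $Q=R(\prod_cX_c)$, which contains 0. If $Q=\{0\}$, then $z_t$ is good.

So assume $Q\ne\{0\}$. There are then $u\ge2$ children. Given $z\in\prod_cX_c$, choose for each $c$ a tuple $z^{(c)}\in\mathcal X$ whose $c$-th entry is $z_c$. Set
$$z'_c=\frac1{u-1}\sum_{c'\ne c}z_c^{(c')}\in X_c.$$
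Then $R(z)+(u-1)R(z')=0$, so $-Q\subseteq(u-1)Q$. For $\xi$ in the span of $Q$, the width of $Q$ therefore satisfies
$$\omega(\xi):=\max_Q\langle\xi,\cdot\rangle-\min_Q\langle\xi,\cdot\rangle\le L\max_Q\langle\xi,\cdot\rangle .$$
Also $\omega=\sum_c\omega_c$, where $\omega_c$ is the width of $B_cX_c$.

*One direction.* Put $\beta=\alpha/(2L)$ and fix $\xi$. Each child bisects on the value of $\langle\xi,B_c\,\cdot\rangle$, calling Search on the part of $X_c$ where this value is at least the midpoint. After $O(\lambda)$ calls it has a good $z_c\in X_c$ such that $\phi_c\ge a$ wherever the value exceeds $\langle\xi,B_cz_c\rangle+\beta\omega_c(\xi)$.

Suppose that now $\phi_t(z_t)<a-\alpha$, as witnessed by $z^\circ\in\mathcal X$. Then $\phi_c<a$ throughout $(1-\alpha)z_c^\circ+\alpha X_c$. Summing over the children gives
$$\langle\xi,R(z)\rangle\ge\alpha\max_Q\langle\xi,\cdot\rangle-\beta\omega(\xi)\ge\beta\omega(\xi).$$
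So if $\langle\xi,R(z)\rangle<\beta\omega(\xi)$, Test may report failure. Otherwise we keep the tuple $z$.

*All directions.* The width $\omega$ is a norm on the span of $Q$. In the coordinates of an Auerbach basis, $\|\xi\|_\infty\le\omega(\xi)\le D\|\xi\|_\infty$. On each facet of the cube $\|\xi\|_\infty\le1$, apply Lemma 1 to
$$\psi(\xi)=\frac1D\max_{z\text{ kept}}\langle\xi,R(z)\rangle.$$
This function is at most 1, and is at least $\beta/D$ at each direction processed. After $O(D^2\lambda)$ directions in total, $\psi>0$ on every facet.

No hyperplane then separates 0 from the kept residuals. Some convex combination of kept tuples thus has residual zero, and $z_t$ is good.

Test uses $O(D^2\lambda^2)$ parallel calls to the children's Search, which gives the stated number of rounds. Finally, run Search at the root on the points that meet the root constraint. Failure would imply $\phi\ge\alpha>0$ at the root vector of $z^\star$, so it succeeds. ∎

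The next lemma uses the following published fact. Let $\mathbb B$ be the Euclidean unit ball. Every closed pointed convex cone $\mathcal C\subset\mathbb R^m$ with nonempty interior has a self-concordant barrier $F$ with $F(tp)=F(p)-m\log t$ [18]. It is smooth and convex on the interior, and tends to infinity at the boundary. Its Hessian $H$ at an interior point $p$ is positive definite, and [19, Chapter 2]
$$p+H^{-1/2}\mathbb B\subseteq\mathcal C,\qquad-\nabla F(p)+H^{1/2}\mathbb B\subseteq\mathcal C^*,\qquad\langle p,-\nabla F(p)\rangle=m.$$

**Lemma 3.** *Let $\mathcal C_\ell$ be closed convex cones satisfying the inclusions (2) in place of $K_\ell$. For every $\Delta>0$ there is a $\Delta$-candidate such that, at every leaf,*
$$p_\ell+2M_\ell\mathbb B\subseteq S_{\Delta/4}\,\mathcal C_\ell,\qquad q_\ell+2M'_\ell\mathbb B\subseteq S_{\Delta/4}^\top\,\mathcal C_\ell^*.$$

**Proof.** By (2), each $\mathcal C_\ell$ is pointed and has nonempty interior. Let $F_\ell$ be its barrier and put $\mu=\Delta/(4nL)$. Minimize $\theta+\mu\sum_\ell F_\ell(p_\ell)$ over plans.

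The objective is finite somewhere. A positive vector at $s$ extends to a positive family of either kind. So for large $\theta$ there is a plan with $x_\ell>0$ and $w_\ell>P_\ell^\top x_\ell$ at every leaf.

The minimum is attained. Fix a positive range family $y$ with $\langle\rho,y_s\rangle=1$. On the domain of the objective, $x$ is bounded, each $w_\ell+P_\ell^\top x_\ell$ is nonnegative, and
$$\sum_\ell\langle y_\ell,\,w_\ell+P_\ell^\top x_\ell\rangle=\langle y_s,w^0\rangle+\theta+1.$$
Thus $\theta$ is bounded below and $\|p_\ell\|_2=O(1+|\theta|)$. Convexity and homogeneity give $F_\ell(p_\ell)\ge-m_\ell\log\|p_\ell\|_2-O(1)$. Hence the sublevel sets are compact.

Now give each node two copies of $p_t$. One appears in the rule at its parent, or in the root condition. The other appears in the rule at $t$, or in $F_t$. Let $q_t=(v_t,y_t)$ be the Lagrange multiplier for their equality. Stationarity gives $q_\ell=-\mu\nabla F_\ell(p_\ell)$ at the leaves and $\langle\rho,y_s\rangle=1$ at the root.

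At an internal node, stationarity gives $\langle p'_t,q_t\rangle=\sum_c\langle p'_c,q_c\rangle$ for every $p'$ obeying the rule at $t$. So $q$ copies where $p$ sums and sums where $p$ copies. It is therefore a counterplan, with gap $\mu\sum_\ell m_\ell\le\Delta/2$.

Apply $S_{\Delta/4}$ to $p$ and $S_{\Delta/4}^\top$ to $q$, which raises the gap by $\Delta/2$. Define the symmetric positive definite matrices by
$$2M_\ell\mathbb B=S_{\Delta/4}H_\ell^{-1/2}\mathbb B,\qquad 2M'_\ell\mathbb B=\mu S_{\Delta/4}^\top H_\ell^{1/2}\mathbb B.$$
The required inclusions hold, and $\det M_\ell\det M'_\ell=(\mu/4)^{m_\ell}$, which gives (6). ∎

Taking $\mathcal C_\ell=\mathbb R_+^{m_\ell}$ and $\Delta=4$ gives a 4-certificate without any call to the value function.

For the next three lemmas, assume that $\Delta\ge16\epsilon$ and that we hold a $2\Delta$-certificate $(p,q,M,M')$. Let the *target* $(p^\star,q^\star,W,W')$ be the $\Delta$-candidate that Lemma 3 gives for $\mathcal C_\ell=K_\ell$. The agent does not know the target.

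Fix a leaf and drop its subscript. The certificate defines a norm on primal vectors,
$$\|a\|=\frac1\Delta\max_{i,\pm}\bigl|\langle a,\ q\pm M'e_i\rangle\bigr|.$$
Since the dual probes lie in $K^*$,
$$|\langle a,q\rangle|\le\Delta\|a\|,\qquad\|M'a\|_\infty\le\Delta\|a\|,\qquad\Delta\|a\|\le2\langle a,q\rangle\ \text{ if }a\in K.\tag{7}$$
The primal probes define a norm on dual vectors in the same way. Lemmas 4 and 5 also hold with the players exchanged.

**Lemma 4.** *Let $r=(384n^2L)^{-4n}$, and let $a^\star$ be a primal probe of the target. Then $\|p\|\le4$ and $\|a^\star\|\le12$. Moreover, if $\|a\|\le r$, then $p+a\in A$ and $a^\star+a\in S_{\Delta/4}K$.*

**Proof.** By (3),
$$\operatorname{gap}(p^\star,q)+\operatorname{gap}(p,q^\star)=\operatorname{gap}(p,q)+\operatorname{gap}(p^\star,q^\star)\le3\Delta.$$
Each gap is a sum of nonnegative leaf terms. At our leaf, therefore, $\langle p,q\rangle\le2\Delta$, and both $\langle p^\star,q\rangle$ and $\langle p,q^\star\rangle$ are at most $3\Delta$.

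Opposite probes of the target lie in $K$ and sum to $2p^\star$, so $\langle a^\star,q\rangle\le6\Delta$. Now (7) gives $\|p\|\le4$ and $\|a^\star\|\le12$. The same argument bounds the norm of every probe of either candidate by 12.

It follows from (7) that the entries of $M'W$ and $MW'$ have magnitude at most $12\Delta$. The block diagonal matrix with these two blocks has operator norm at most $12m\Delta$. By (6), its determinant is at least $(\Delta/16nL)^{2m}$. Its least singular value is thus at least
$$12m\Delta\,(192mnL)^{-2m}\ge m\Delta r.$$
If $\|a\|\le r$, then $\|M'a\|_2\le\sqrt m\,\Delta r$, and so
$$\|W^{-1}a\|_1\le\sqrt m\,\|(M'W)^{-1}M'a\|_2\le1.$$
Hence $a^\star+a\in p^\star+2W\mathbb B\subseteq S_{\Delta/4}K$.

Replacing $W,W'$ by $M,M'$ gives $\|M^{-1}a\|_1\le1$. So $p+a$ is a convex combination of the certificate's primal probes, and lies in $A$. ∎

**Lemma 5.** *Given $a$ with $\|a\|\le12$, we can use $O(n^2\log(nL))$ calls at the leaf either to show that $a\in A$, or to find an affine function $f$ such that $f\le1$ on $\{\|\cdot\|\le12\}$, $f(a)\ge r/26$, and $f\le0$ at every primal probe of the target.*

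**Proof.** Put $a^\circ=a-\frac r8p=(x,w^\circ)$, so that $\|a^\circ\|\le13$. It suffices to find one of the following:

(i) a vector $c$ that is nonnegative on $S_{\Delta/4}K$ and has $\langle a^\circ,c\rangle<0$;

(ii) a point $\bar a\in A$ with $\|\bar a-a^\circ\|\le r^2/8$.

In case (i), scale $c$ to have norm 1 as a functional on $(\mathbb R^m,\|\cdot\|)$. Lemma 4 gives $\langle a,c\rangle\le r/2$ and $\langle a^\star,c\rangle\ge r$. So $f=(r-\langle\cdot,c\rangle)/13$ works. In case (ii), Lemma 4 gives
$$a=\bar a+\tfrac r8\bigl(p+\tfrac8r(a^\circ-\bar a)\bigr)\in A.$$

If $x(I)<0$ for some $I$, then $c=(e_I,0)$ gives (i). So assume $x\ge0$. For any vector $y$, at most one call yields (i), (ii), or a point
$$b=\zeta a^\circ+(0,g)\in A\quad\text{with}\quad \zeta\ge0,\quad\|(0,g)\|=1,\quad\langle g,y\rangle\le0.\tag{8}$$

To see this, suppose first that $y(J)<0$ for some $J$. Then a positive multiple of $(0,e_J)$ satisfies (8). Otherwise query $(x,y)$ and put $c=S_{-\Delta/4}^\top\hat q$. By (5), $c$ is nonnegative on $S_{\Delta/4}K$ and $\langle\hat p,c\rangle\le0$. Unless (i) holds, $\hat p-a^\circ=(0,g)$ satisfies
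$$\langle g,y\rangle=\langle\hat p-a^\circ,c\rangle\le0.$$
If $g=0$ we have (ii). If not, a positive multiple of $\hat p$ satisfies (8).

Let $Y$ be the unit ball of the norm dual to $g\mapsto\|(0,g)\|$. Apply Lemma 1 on $Y$ to $\phi(y)=\max_j\langle-g_j,y\rangle$, with level 0 and $\alpha=r^2/320$. Unless (i) or (ii) occurs first, $O(n\log(1/r))$ calls give $\phi\ge-\alpha$ on $Y$. By the minimax theorem, some convex combination
$$\bar b=\sum_j\pi_jb_j=\bar\zeta a^\circ+(0,\bar g)$$
then has $\|(0,\bar g)\|\le\alpha$.

Each $b_j$ lies in $K$, so (7) gives $\sum_j\pi_j\|b_j\|\le2\|\bar b\|$. Therefore
$$1\le\sum_j\pi_j\|b_j\|+13\bar\zeta\le39\bar\zeta+2\alpha.$$
Thus $\bar\zeta\ge1/40$, and $\bar a=\bar b/\bar\zeta$ satisfies (ii). ∎

**Lemma 6.** *From the $2\Delta$-certificate, a $\Delta$-certificate can be found in at most $k$ iterations.*

**Proof.** Apply Lemma 2 to the variables of a $\Delta$-candidate. Each node carries the plan and counterplan vectors, and each leaf also carries two matrices, so $D=O(n^2)$.

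The copying rules involve one child at a time, and the summing rules contribute at most $4n$ equations per node. The root conditions, including the bound on the gap, are linear by (3).

Let $Z_\ell$ impose positive definiteness, condition (6), and a bound of 12 on the norm of every probe. This set is compact, and it is convex because $\log\det$ is concave. By Lemma 4 the target is feasible, so it can serve as $z^\star$.

Probes are linear in $z_\ell$. Applying Lemma 5 to each of the at most $8n$ probes therefore gives a tester with $\eta=r/26$ that makes $O(n^3\log(nL))$ calls. Accepted points have their probes in $A_\ell$ and $A'_\ell$, and so do their convex combinations. The output of Lemma 2 is thus a $\Delta$-certificate.

Finally, $D\lambda=O(n^3\log(nL))$, so the number of iterations is at most $(Cn^3\log(nL))^{3h+2}$. ∎

The agent acts according to the range family of its final plan. It starts the next solve, at a state $t$, from $p^0=p_t$. The new range is positive, as required, because the probes have nonnegative ranges and each $M_\ell$ is nonsingular.

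**Lemma 7.** *If every solve ends with a certificate of gap at most $\delta$, where $\delta\ge0$, then the agent's exploitability is at most $d(\delta+2\epsilon)$.*

**Proof.** By (4) and composition, each certificate has $S_\epsilon p_t\in K_t$ and $S_\epsilon^\top q_t\in K_t^*$ at every node. In any solve after the first, therefore,
$$0\le\langle S_\epsilon p^0,S_\epsilon^\top q_s\rangle=\langle p^0,q_s\rangle+2\epsilon.$$
By (3), its parameter $\theta_s$ is at most $\delta+2\epsilon$.

Let $u^*$ be player 1's game value. In the first solve, $v_s+\epsilon\ge u^*$, so $\theta_s\le-u^*+\delta+\epsilon$.

The solves depend only on the public history, so together they define a strategy with reach probabilities $x$. Fix an opponent strategy with reach probabilities $y$. By (1), the quantity $\langle y_t,w_t\rangle$ splits exactly among children within a plan. A solve at $s$ adds $\theta_s\,x_s^\top P_sy_s$ to it. Since $S_\epsilon p_z\in K_z$ at terminal states $z$, the opponent's expected payoff is at most
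$$\epsilon+\sum_z\langle y_z,w_z\rangle=\epsilon+\sum_{\text{solves }s}\theta_s\Pr(s)\le-u^*+d(\delta+2\epsilon).\qquad∎$$

**Proof of Theorem 1.** Start from the 4-certificate and run up to $\lfloor T/k\rfloor$ phases, allowing each $k$ iterations. Stop if a phase does not produce a certificate.

By Lemma 6, this can happen only when $\Delta<16\epsilon$. The certificate already held then has gap at most $2\Delta<32\epsilon$. If no phase fails, the gap is at most $4\cdot2^{-\lfloor T/k\rfloor}$. Apply Lemma 7 with $\delta=32\epsilon+8\cdot2^{-T/k}$. ∎

### Absolute Errors

The proof works for any nonnegative weights $P_t$, with no zero row or column, that equal 1 at the start of the game, turn range families into value families, and bound the chance-weighted terminal payoffs in magnitude.

Add to each chance state a dummy terminal child of probability zero that contains all hands. Define $P^+$ from the root down, copying weights at moves and splitting each pair's weight equally among its successor pairs at chance states. All entries of $P^+$ are positive. After halving the payoffs, $(P+P^+)/2$ is a valid system of weights.

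With these weights, an absolute error of $\epsilon$ on normalized ranges is an error of at most $\epsilon/\min P^+$ in our sense. Under the convention of [1], Theorem 1 thus gives exploitability at most $k_1\epsilon+16d\cdot2^{-T/k}$. Here $k_1$ is game-specific, and $L$ is at most doubled in the formula for $k$.

## Proof of Theorem 2

We hide a chain of words in the leaves so that each iteration uncovers at most one more link. The lookahead tree lets the opponent punish any first action that does not encode the last word. Notation in this section is local.

Put $r=(b+3)g+1$. Let $\mathbb F$ be a field whose size $N$ is a power of two with $84b^2g^2\le N<168b^2g^2$. Put
$$\gamma=r/N,\qquad\beta_j=1-\gamma-j(4b+5)\gamma.$$
Since $r\le3bg$ and $1+g(4b+5)\le7bg$, we have $\beta_g\ge3/4$.

A *word* is a polynomial over $\mathbb F$ of degree less than $r$. Distinct words agree on at most a fraction $\gamma$ of $\mathbb F$. A game in the family is specified by words $u_0=0,u_1,\dots,u_K$, where $K=b^g$.

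**Hands.** Player 2 has one hand. There are $2+g(b-1)$ *registers*. Player 1 is dealt a uniformly random hand, which is either $\star$ or a triple $(R,i,a)$ with $R$ a register and $i,a\in\mathbb F$. Thus $n=O((bg)^5)$.

For a range $x$, define the linear forms
$$\mu(x)=x(\star),\qquad s_{R,u}(x)=\frac1N\sum_{i}x(R,i,u(i)).$$
Register $R$ *holds* $u$ if $x(R,i,a)=\mathbf 1\{a=u(i)\}$ for all $i,a$.

When player 2 *ends the game with a form* $\chi$, each hand of player 1 receives one fifth of its coefficient in $\chi$. This contributes $\chi(x)/(5n)$ to player 1's payoff, before weighting by the public chance events and player 2's actions.

**Rounds.** There are $g$ rounds. Each begins with an interval of indices, initially $[0,K]$, which is divided into $b$ equal parts. Registers $R_0,\dots,R_b$ are attached to the endpoints of the parts. In the first round all are fresh. In later rounds $R_0$ and $R_b$ are inherited and the others are fresh. A round has four steps.

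1. Player 1 folds, for payoff 0, or continues. Only hands in fresh registers may fold. In the first round, a hand $(R_0,i,a)$ must continue if $a=0$ and must fold otherwise.
2. Chance reveals a uniform $i\in\mathbb F$.
3. Player 1 announces $(a_0,\dots,a_b)\in\mathbb F^{b+1}$.
4. Player 2 selects one of the $b$ parts, or ends the game with a test.

Call a vector *plausible* if $\mu=1$ and each $R_t$ holds some word whose value at $i$ is $a_t$. A *test* is any linear form in the coordinates of $\star,R_0,\dots,R_b$ that has coefficients in $[-5,5]\cap\frac1N\mathbb Z$ and is nonnegative on all plausible vectors.

The deal and these rounds form the lookahead tree, which does not depend on the words. It has depth $4g+1$. Each state has at most $(10N+1)^n$ tests, so $\log L=O(n\log n)$.

**Leaves.** After the last round the interval is some $[t-1,t]$, with registers $R$ and $R'$. Player 2 ends the game either with a *public form*
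$$(1+\gamma)\mu-s_{R,u}-s_{R,u'}\qquad(u\ne u')$$
or with the *secret form*
$$(1+\gamma)\mu-2s_{R,u_{t-1}}+s_{R',u_t}.$$
The value function returns the exact values for a minimizing form. It breaks ties in a fixed order, with the secret form last.

Player 1 can make every register hold the word at its index, and announce the true values with every hand. All tests and leaf forms are then nonnegative. So each game has value at least 0 for player 1.

**Lemma 8.** *Let $x$ be player 1's range after continuing in the first round. Let $s=s_{R_b,u_K}(x)$, and let $\bar x$ be the average of the $N^2$ entries of $x$ in that register. If the strategy has exploitability $E/(5n(g+1))$, then*
$$s\ge\tfrac34-E,\qquad\bar x\le\frac{1+E}N.$$

**Proof.** In any round, let $u^t$ be the true word at the index of $R_t$, and put $s_t=s_{R_t,u^t}$. For an interval of length $b^j$, let $s_{\rm left}$ and $s_{\rm right}$ be these forms at its endpoints, and define
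$$\Lambda_j=2(\mu-s_{\rm left})+s_{\rm right}-\beta_j\mu.$$
We claim that, after step 1 of the round for this interval, player 2 can hold player 1 to $\Lambda_j(x)/(5n(j+1))$ for every range $x$. For $j=0$ the claim refers to the leaf, where $\Lambda_0$ is the secret form. After the first round, step 1 leaves $\Lambda_j$ unchanged and folding pays 0, so the claim also applies before that step.

For $j\ge1$, define
$$\kappa_t=x(R_t,i,u^t(i))-s_t+\gamma\mu,\qquad\Psi_i=2(\mu-s_0)+s_b-(\beta_{j-1}-\gamma)\mu+4\sum_{t=0}^b\kappa_t.$$
The average of $\kappa_t$ over $i$ is $\gamma\mu$, so the average of $\Psi_i$ is $\Lambda_j$.

Call $a_t$ *correct* if $a_t=u^t(i)$. If $a_0$ is correct and $a_b$ is not, choose a part whose left announcement is correct and whose right announcement is not. Let $\Lambda'$ be the form $\Lambda_{j-1}$ of that part. Otherwise let $\Lambda'=0$.

We check that $\Psi_i-\Lambda'$ is a test. Its coefficients are multiples of $1/N$ of magnitude at most $4+10/N\le5$. Consider a plausible vector. If $R_t$ holds $u^t$, then $s_t=1$ and $\kappa_t=\gamma$. If it holds another word, then $s_t\le\gamma$ and $\kappa_t\ge\mathbf 1\{a_t\text{ correct}\}$. There are three cases.

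- Some register holds a wrong word but has a correct announcement. Then $\Psi_i\ge3\ge\Lambda'$.
- There is no such register, and a part was chosen. Then $\Lambda'\le\gamma-\beta_{j-1}\le\Psi_i$.
- There is no such register, and no part was chosen. Then $s_0\le\gamma$ or $s_b=1$, so $\Psi_i\ge0=\Lambda'$.

Player 2 uses this test with probability $1/(j+1)$. Otherwise player 2 selects the chosen part, or the zero test if there is none. By induction, player 1's payoff is at most
$$\frac1{j+1}\cdot\frac{\Psi_i-\Lambda'}{5n}+\frac j{j+1}\cdot\frac{\Lambda'}{5nj}=\frac{\Psi_i}{5n(j+1)}.$$
This linear form does not depend on the announcement. Summing over announcements and averaging over $i$ proves the claim.

In the first round $\mu=s_0=1$, so $\Lambda_g\le s-3/4$. This gives the first inequality.

The form $\mu-\frac1N\sum_{i,a}x(R_b,i,a)$ is always a test. Using it in the first round holds player 1 to $(1-N\bar x)/(5n)$, which gives the second. ∎

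**Lemma 9.** *Let $u_1,\dots,u_K$ be independent uniform words. If the agent performs fewer than $K$ iterations before its first action, then $\mathbb E[s-\bar x]\le2/N$.*

**Proof.** Consider a query with range $x'$ at a leaf for $[t-1,t]$. Say that it *guesses* the first word $\hat u$ maximizing $s_{R,u}(x')$. If $\hat u\ne u_{t-1}$, then at $x'$ the secret form is at least the public form for the pair $u_{t-1},\hat u$. The answer is then the same as if the secret form were absent.

Define a *censored run*, with the same hand and random choices, in which iteration $j$ ignores the secret forms of all leaves with $t>j$. Its queries in iteration $j$ depend on no words beyond $u_{j-1}$. The whole censored run is independent of $u_K$.

The real and censored runs agree unless some censored query, in an iteration $j$ at a leaf with $t>j$, guesses $u_{t-1}$. Each such query does so with probability $N^{-r}$. There are $(bN^{b+2})^g$ leaves at the depth limit, so the number of queries is at most
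$$(b^2N^{b+2})^g\le N^{r-1}.$$
Hence, for each fixed hand and each fixed $u_K$, the runs differ with probability at most $1/N$.

In the censored run $\mathbb E[s]=\mathbb E[\bar x]$, because each $u_K(i)$ is uniform and independent of that run. Both $s$ and $\bar x$ are averages of probabilities of continuing. Passing to the real run therefore changes each expectation by at most $1/N$. ∎

**Proof of Theorem 2.** Lemmas 8 and 9 give
$$\frac34-\mathbb E[E]-\frac{1+\mathbb E[E]}N\le\frac2N,$$
so $\mathbb E[E]\ge1/2$. In some game of the family, the agent's exploitability is thus at least $1/(10n(g+1))\ge n^{-2}$. ∎

## Pseudocode

**Rescaled-Re-solve**$(s,x^0,w^0,T)$

1. Build the lookahead tree at $s$. Compute a 4-certificate by applying Lemma 3 to the nonnegative orthants.
2. For $\Delta=2,1,\frac12,\dots$, and for at most $\lfloor T/k\rfloor$ phases:
   - Form the two norms at each leaf from the current certificate.
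   - Run the procedure of Lemma 6 for at most $k$ iterations.
   - If it returns a $\Delta$-certificate, keep it. Otherwise leave the loop.
3. Let $(x,w)$ be the plan of the certificate held. With hand $I$ at a decision state $t$, choose its successor $I'$ at child $c$ with probability $x_c(I')/x_t(I)$.
4. At the state $t$ where the next solve begins, call **Rescaled-Re-solve**$(t,x_t,w_t,T)$.
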